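\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tnoise}{\mathsf{T}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof that the Polynomial-Time\\ Low-Degree Conjecture is False}
\author{Claude}
\date{Autonomous unpublished manuscript}

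\begin{document}
\maketitle

\begin{abstract}
The low-degree conjecture predicts that a symmetric planted distribution which fools low-degree polynomials also fools efficient tests once noise is added. Mao recently disproved its polynomial-time form. For each $r\geq3$, he gave a permutation-invariant random graph in which any $\Theta((\log n)^{r-1})$ edges are independent and uniform, but which can be told apart from $G(n,1/2)$ in linear time after resampling at a constant rate. His proof rests on two theorems about Reed--Muller codes, one on the bias of random polynomials and one on random puncturings.

We give a short, elementary proof of the full theorem that uses neither. Our test reads the edges from a vertex to $O(\log n)$ fixed vertices as an element of a finite field and evaluates one generalized Vandermonde determinant. Both the existence of the planted distribution and the correctness of the test under the null follow from a single lemma, which uses only that a nonzero univariate polynomial has no more roots than its degree.
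\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many planted problems, detection is possible in principle long before any known efficient algorithm succeeds. Lower bounds against all efficient algorithms are out of reach, so the evidence for such gaps usually comes from restricted classes of tests.

\paragraph{The low-degree method.}
One widely used class consists of the real polynomials of bounded degree \cite{HS17,Hop18,KWB22}. Its power to separate a planted distribution $\PP$ from a null distribution $\QQ$ is measured by
\[
  \Adv_{\leq d}(\PP,\QQ)=\sup_{\deg f\leq d,\ \Var_{\QQ}(f)>0}
  \frac{|\E_{\PP}f-\E_{\QQ}f|}{\sqrt{\Var_{\QQ}(f)}}.
\]
A monomial of degree at most $d$ involves at most $d$ coordinates. The advantage therefore vanishes if $\PP$ and $\QQ$ have the same marginals on all sets of at most $d$ coordinates.

\paragraph{The low-degree conjecture.}
We identify a graph on $[n]=\{1,\ldots,n\}$ with its $\binom n2$ edge indicators and take $\QQ_n=G(n,1/2)$ as the null. A distribution $\PP_n$ on graphs is \emph{permutation-invariant} if relabeling the vertices does not change it. To sample from $\Tnoise_\eps\PP_n$, draw a graph from $\PP_n$ and then resample each edge indicator, independently with probability $\eps$, as a uniform bit. A test \emph{strongly distinguishes} two sequences of distributions if its error probability is $o(1)$ under each. We use Mao's formulation \cite[Conjecture~1.1]{Mao26} of Hopkins's conjecture \cite[Conjecture~2.2.4]{Hop18}.

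\begin{conjecture}[Polynomial-time low-degree conjecture]
\label{conj}
Let $\PP_n$ be permutation-invariant, with $\Adv_{\leq D_n}(\PP_n,\QQ_n)=O(1)$ for some $D_n\geq(\log n)^{1+c}$ and constant $c>0$. Then there is no fixed $\eps\in(0,1)$ for which $\Tnoise_\eps\PP_n$ can be strongly distinguished from $\QQ_n$ in polynomial time.
\end{conjecture}

Counterexamples were found first for variants of this statement and then for the statement itself.
\begin{itemize}
\item \textbf{Weaker hypotheses.} Holmgren and Wein \cite{HW21} used error-correcting codes to show that symmetry cannot be dropped. Examples with nonproduct nulls appear in \cite{BHJK25,JV26}.
\item \textbf{Quasipolynomial time.} Buhai, Hsieh, Jain, and Kothari \cite{BHJK25} hid a Reed--Solomon codeword in $O(\log n)$ rows of an adjacency matrix. Their distribution meets all the hypotheses, but their test needs time $n^{O(\log n)}$ to search for these rows.
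\item \textbf{Polynomial time.} Mao \cite{Mao26} disproved Conjecture~\ref{conj} by giving every row a low-degree algebraic structure, so that no search is needed. This is the only earlier proof that we know of. The later eigenvector example of Chen and Li \cite{CL26} is built on it.
\end{itemize}

\subsection{Our result}

We give a simpler proof of Mao's theorem \cite[Theorem~1.2]{Mao26}. It also yields explicit constants.

\begin{theorem}[Conjecture~\ref{conj} is false]
\label{thm:main}
Fix an integer $r\geq3$, and put
\[
  c_r=r^{-r},\qquad \eps_r=2^{-16r-4},\qquad
  D_n=\left\lfloor c_r(\log_2n)^{r-1}\right\rfloor.
\]
There are permutation-invariant distributions $\PP_n$ on graphs on $[n]$ with the following properties.
\begin{enumerate}
\item Under $\PP_n$, any $D_n$ or fewer distinct edge indicators are independent uniform bits. Hence $\Adv_{\leq D_n}(\PP_n,\QQ_n)=0$.
\item One deterministic $O(n^2)$-time algorithm strongly distinguishes $\Tnoise_\eps\PP_n$ from $\QQ_n$ for all $\eps\in[0,\eps_r]$. With random access to the graph, it takes time $n^{3/4+o(1)}$.
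\item Given $O(n\log n)$ bits of advice, a randomized algorithm samples exactly from $\PP_n$ in expected polynomial time.
\end{enumerate}
\end{theorem}

The proof uses only textbook facts about finite fields, linear algebra, and probability.

\subsection{Technical overview}

\paragraph{Mao's framework.}
We keep the following plan from \cite{Mao26}. Each vertex has a hidden point $p\in\FF_2^m$, where $m=O(\log n)$, and a vector $\phi(p)$, where $\phi$ has degree $r$. The edges are the values of a random alternating form on pairs of these vectors. If the vectors have no short linear dependence, then small sets of edges are uniform. On the other hand, the edges from a vertex to $T=O(\log n)$ fixed \emph{anchors} are degree-$r$ functions of its point. Many vertices are \emph{clean}, meaning that the noise misses all their anchor edges, and a dimension count finds a linear relation among them.

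The hard steps are two statements of linear independence. The vectors $\phi(p)$ must have no short dependence, and the relation must be absent under the null. We change both the map $\phi$ and the test so that the two steps become one easy lemma.

\paragraph{Exponents of low binary weight.}
On a field of characteristic two, the function $x\mapsto x^e$ has two degrees. Its univariate degree is $e$. Its degree in the bits of $x$ is at most the number of ones in the binary expansion of $e$. We work with matrices $(x_j^e)_{e,j}$ whose exponents are much smaller than the field size and have few ones. Because the exponents are small, counting roots shows that the matrix has large rank at random points. Because they have few ones, its entries have low degree in the bits.

The planted distribution uses the columns of one such matrix, multiplied by scalars. The test computes the determinant of another, whose points are the strings of anchor edges read as elements of $\FF_{2^T}$. The table shows what this replaces.

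\begin{center}
\small
\begin{tabularx}{\textwidth}{@{}lYl@{}}
\toprule
Step & In \cite{Mao26} & Here\\
\midrule
No short dependence & The bias theorem of \cite{BHL12} and a random subspace (or the Weil bound), then Fourier inversion & Lemma~\ref{lem:vandermonde}(b)\\
\addlinespace
Full rank under the null & The puncturing theorem of \cite{BHSS22}, a collision bound, and a coupling with a larger random set & Lemma~\ref{lem:vandermonde}(a)\\
\addlinespace
Choice of constants & Entropy estimates and a continuity argument & Explicit values\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Organization and notation}

\paragraph{Organization.}
Section~\ref{sec:distributions} proves the rank lemma and constructs $\PP_n$. Section~\ref{sec:distinguisher} analyzes the test and finishes the proof. Section~\ref{sec:discussion} contains remarks that the proof does not need.

\paragraph{Notation and conventions.}
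Logarithms are binary, $\ell=\lceil\log n\rceil$, and implied constants may depend on $r$. The \emph{weight} $\wt(e)$ of an integer $e\geq0$ is the number of ones in its binary expansion. We use the standard estimate $\binom m{\leq d}:=\sum_{i\leq d}\binom mi\leq(3m/d)^d$ for $1\leq d\leq m$.

\section{Distributions with zero low-degree advantage}
\label{sec:distributions}

We prove two facts about powers in a finite field and then use them to define $\PP_n$.

\subsection{Background on powers in finite fields}

\paragraph{Rank at random points.}
For a finite set $\Lambda$ of nonnegative integers and field elements $x_1,\ldots,x_w$, define the generalized Vandermonde matrix
\[
  V_\Lambda(x_1,\ldots,x_w)=\bigl(x_j^e\bigr)_{e\in\Lambda,\ j\in[w]}.
\]

\begin{lemma}
\label{lem:vandermonde}
Let $\Lambda\subseteq\{0,\ldots,h-1\}$ and $w\leq|\Lambda|$. Let $x_1,\ldots,x_w$ be independent and uniform in a finite field $\FF_q$, and let $\rho$ be the rank of $V_\Lambda(x_1,\ldots,x_w)$ over $\FF_q$. Then
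\[
  \textup{(a)}\quad\Pr\{\rho<w\}\leq wh/q,
  \qquad\qquad
  \textup{(b)}\quad\E\,q^{-\rho}\leq(h/q)^w.
\]
\end{lemma}

\begin{proof}
Reveal the columns in order, and condition on $x_1,\ldots,x_{j-1}$. Since $j-1<|\Lambda|$, some nonzero vector $(a_e)_{e\in\Lambda}$ has zero dot product with each of the first $j-1$ columns. If column $j$ lies in their span, then $x_j$ is a root of the nonzero polynomial $\sum_{e\in\Lambda}a_et^e$. This event therefore has conditional probability at most $(h-1)/q$, and a union bound gives (a).

Appending column $j$ multiplies $q^{-\mathrm{rank}}$ by $1$ on this event and by $1/q$ otherwise. The conditional mean of this factor is at most $(h-1)/q+1/q=h/q$, which gives (b).
\end{proof}

\paragraph{Degree in the bits.}
Let $F$ be a finite field of characteristic two. A function $g:\FF_2^m\to F$ has \emph{degree at most $d$} if
\begin{equation}
\label{eq:degree}
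  g(u)=\sum_{S\subseteq[m],\ |S|\leq d}a_Su_S,
  \qquad\text{where }a_S\in F\text{ and }u_S=\prod_{i\in S}u_i.
\end{equation}
Since $u_Su_{S'}=u_{S\cup S'}$, the degree of a product is at most the sum of the degrees. Expanding the $a_S$ in an $\FF_2$-basis of $F$ shows that each binary coordinate of $g$ also has degree at most $d$. The next fact is classical; see, for example, \cite{KLP68}.

\begin{lemma}
\label{lem:power}
If $g:\FF_2^m\to F$ has degree at most $d$, then $g^e$ has degree at most $d\cdot\wt(e)$.
\end{lemma}

\begin{proof}
Squaring \eqref{eq:degree} gives $g(u)^2=\sum_Sa_S^2u_S$, so squaring does not raise the degree. The function $g^e$ is a product of $\wt(e)$ functions of the form $g^{2^i}$.
\end{proof}

\subsection{Construction and low-degree advantage}

For $n<2^r$, take $\PP_n=\QQ_n$. Assume from now on that $n\geq2^r$.

\paragraph{Vectors with no short dependence.}
Let $q=2^{3\ell}$, and let $\Lambda_0$ be the set of integers in $[0,2^\ell)$ of weight $r-1$. Its size $L$ satisfies
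\[
  L=\binom{\ell}{r-1}\geq\Bigl(\frac{\ell}{r-1}\Bigr)^{r-1}\geq2D_n.
\]
Represent $\FF_q$ by binary polynomials modulo a fixed irreducible polynomial of degree $3\ell$. This identifies $\FF_q^2$ with $\FF_2^m$ and $\FF_q^{L}$ with $\FF_2^K$, where $m=6\ell$ and $K=3\ell L$. Define
\[
  \phi:\FF_2^m\to\FF_2^K,\qquad \phi(x,z)=(zx^e)_{e\in\Lambda_0}\qquad(x,z\in\FF_q).
\]
Both $x$ and $z$ have degree one in the $m$ input bits. By Lemma~\ref{lem:power}, every binary coordinate of $\phi$ has degree at most $1+(r-1)=r$.

\begin{lemma}
\label{lem:points}
There are $p_1,\ldots,p_n\in\FF_2^m$ such that any $L$ or fewer of the $n$ vectors $v_i=\phi(p_i)$ are linearly independent over $\FF_2$.
\end{lemma}

\begin{proof}
Choose the points $p_i=(x_i,z_i)$ independently and uniformly. For a set $I\subseteq[n]$ of size $w$, where $1\leq w\leq L$, the sum $\sum_{i\in I}v_i$ is the product of the matrix $V_{\Lambda_0}((x_i)_{i\in I})$ and the vector $(z_i)_{i\in I}$. Given the $x_i$, it vanishes with probability $q^{-\rho}$, where $\rho$ is the rank of this matrix. By Lemma~\ref{lem:vandermonde}(b),
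\[
  \Pr\Bigl\{\sum_{i\in I}v_i=0\Bigr\}\leq(2^\ell/q)^w\leq n^{-2w}.
\]
There are at most $n^w$ sets of size $w$, and $\sum_{w\geq1}n^{-w}<1$. So for some choice of points, none of these sums vanishes.
\end{proof}

\begin{remark}
The map $\phi$ is a version of the powering construction of Alon, Goldreich, H\aa stad, and Peralta \cite{AGHP92}, restricted to exponents of low weight. Averaging over the multipliers $z_i$ comes from the classical proof that good alternant codes exist \cite[Chapter~12]{MS77}. Shpilka \cite{Shp09} constructed small-bias generators of constant degree, and Mao \cite[Section~4]{Mao26} uses exponents of low weight together with the Weil bound.
\end{remark}

\paragraph{The planted distribution.}
Fix points as in Lemma~\ref{lem:points}. Draw a uniform matrix $M\in\FF_2^{K\times K}$ and an independent uniform permutation $\pi$ of $[n]$. Let $\PP_n$ be the law of the graph with edge indicators
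\begin{equation}
\label{eq:edges}
  X_{ij}=v_{\pi(i)}^\top(M+M^\top)\,v_{\pi(j)},\qquad i\neq j.
\end{equation}
The matrix $M+M^\top$ is the random alternating form of \cite{Mao26}. It is symmetric, so $X_{ij}=X_{ji}$. Relabeling the vertices composes $\pi$ with a fixed permutation, so $\PP_n$ is permutation-invariant.

\begin{proposition}
\label{prop:marginals}
Under $\PP_n$, any $D_n$ or fewer distinct edge indicators are independent uniform bits.
\end{proposition}

\begin{proof}
Condition on $\pi$. Let $J$ be the set of endpoints of the edges, and let $U$ be the binary matrix with columns $v_{\pi(j)}$, $j\in J$. Since $|J|\leq2D_n\leq L$, these columns are independent, so $U$ has a left inverse. The linear map $M\mapsto A=U^\top MU$ is therefore onto $\FF_2^{J\times J}$, and $A$ is a uniform matrix. Finally, $X_{ij}=A_{ij}+A_{ji}$, and distinct edges use disjoint pairs of entries of $A$.
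\end{proof}

\section{Noise-robust polynomial-time distinguisher}
\label{sec:distinguisher}

We now define a determinant that, with high probability, is nonzero under $\QQ_n$ and zero under $\Tnoise_\eps\PP_n$.

\subsection{The determinant test}

Set
\[
  b=2^{16r},\qquad s=\left\lfloor\frac{\ell}{64r}\right\rfloor,\qquad N=b^s\leq2^{\ell/4}.
\]
Let $\Lambda_1$ be the set of integers whose $bs$-bit expansion has exactly one $1$ in each of its $s$ consecutive blocks of $b$ bits. It has $N$ elements, all of weight $s$ and all less than $2^{bs}$.

Let $T$ be the least integer of the form $2\cdot3^k$ with $T\geq2bs$. For the finitely many $n$ with $s=0$ or $T+N>n$, the test answers \textsc{Null}, and we ignore these $n$ below. Then $2bs\leq T\leq6bs$. The special form of $T$ serves only to make the field explicit: for such $T$, the trinomial $\theta^T+\theta^{T/2}+1$ is irreducible over $\FF_2$ \cite[Theorem~1.1.28]{vL99}. We take $\FF_{2^T}=\FF_2[\theta]/(\theta^T+\theta^{T/2}+1)$.

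The anchors are the vertices $1,\ldots,T$. Given a graph $Y$, encode the anchor edges of the next $N$ vertices as
\begin{equation}
\label{eq:columns}
  y_j=\sum_{i=1}^TY_{i,T+j}\,\theta^{i-1}\in\FF_{2^T},\qquad j\in[N].
\end{equation}
Columns of an adjacency matrix are also read as field elements in \cite{BHJK25}, but there the rows must first be located and ordered.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Determinant test}\label{alg:test}
\KwIn{A graph $Y$ on $[n]$.}
Form $y_1,\ldots,y_N$ by \eqref{eq:columns}\;
Compute $\Delta(Y)=\det V_{\Lambda_1}(y_1,\ldots,y_N)$ by Gaussian elimination over $\FF_{2^T}$\;
\Return \textsc{Planted} if $\Delta(Y)=0$, and \textsc{Null} otherwise\;
\end{algorithm}

\subsection{The determinant under the null distribution}

\begin{lemma}
\label{lem:null}
If $Y\sim\QQ_n$, then $\Pr\{\Delta(Y)=0\}\leq2^{-s}$.
\end{lemma}

\begin{proof}
The $y_j$ are independent and uniform in $\FF_{2^T}$. Lemma~\ref{lem:vandermonde}(a) bounds the probability by $N2^{bs}/2^T\leq(b/2^b)^s\leq2^{-s}$.
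\end{proof}

\subsection{The determinant under the noisy planted distribution}

Lemma~\ref{lem:power} lets us apply Mao's clean-column argument to the new matrix.

\begin{lemma}
\label{lem:planted}
If $0\leq\eps\leq\eps_r$ and $Y\sim\Tnoise_\eps\PP_n$, then $\Pr\{\Delta(Y)\neq0\}\leq2^{-s}$.
\end{lemma}

\begin{proof}
Condition on $M$ and $\pi$. Define $g:\FF_2^m\to\FF_{2^T}$ by
\[
  g(u)=\sum_{i=1}^T\Bigl(v_{\pi(i)}^\top(M+M^\top)\,\phi(u)\Bigr)\theta^{i-1}.
\]
This is a linear combination of the binary coordinates of $\phi$, so it has degree at most $r$. Call column $j\in[N]$ clean if no anchor edge of vertex $T+j$ is resampled. In that case $y_j=g(p_{\pi(T+j)})$ by \eqref{eq:edges}.

On the clean columns, row $e$ of $V_{\Lambda_1}(y_1,\ldots,y_N)$ lists the values of $g^e$ at the points $p_{\pi(T+j)}$. By Lemma~\ref{lem:power}, every $g^e$ with $e\in\Lambda_1$ is a linear combination of the monomials $u_S$ with $|S|\leq rs$. Since $m=6\ell<384r(s+1)\leq768rs$, the submatrix of clean columns has rank at most
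\[
  \binom m{\leq rs}\leq(3\cdot768)^{rs}\leq2^{12rs}.
\]
Thus $\Delta(Y)=0$ whenever the number $Z$ of clean columns exceeds $2^{12rs}$.

Different columns use disjoint edges, so they are clean independently. As $\eps\leq1/(16b)$, each is clean with probability $(1-\eps)^T\geq(1-\eps)^{6bs}\geq(1-6b\eps)^s\geq2^{-s}$. Hence $Z$ is binomial with mean $\mu\geq(b/2)^s\geq2\cdot2^{12rs}$. Chebyshev's inequality gives
\[
  \Pr\{Z\leq2^{12rs}\}\leq\Pr\{Z\leq\mu/2\}\leq4/\mu\leq2^{-s}.\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~1 is Proposition~\ref{prop:marginals}.

Algorithm~\ref{alg:test} uses neither $\eps$ nor the points $p_i$. By Lemmas~\ref{lem:null} and~\ref{lem:planted}, both of its error probabilities are at most $2^{-s}=o(1)$. Building the matrix by repeated squaring takes $O(N^2T)$ field operations, and elimination takes $O(N^3)$. Each field operation costs $T^{O(1)}$ bit operations. Since $T=O(\log n)$ and $N=O(n^{1/4})$, the total is $n^{3/4+o(1)}$, plus $O(n^2)$ if the whole input must be scanned. This proves item~2.

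The advice for the sampler consists of $p_1,\ldots,p_n$ and the polynomial defining $\FF_q$, which take $6\ell n+O(\ell)$ bits. From these it computes the $v_i$ in polynomial time. It draws the $K^2$ bits of $M$, draws $\pi$ by a shuffle in which each uniform index is obtained by rejection sampling, and outputs \eqref{eq:edges}. The output has law exactly $\PP_n$, and the expected time is polynomial. This proves item~3.
\end{proof}

\section{Discussion and future work}
\label{sec:discussion}

\paragraph{The binary rank test.}
Mao's test lifts each string of anchor edges to the vector of all its monomials of degree at most $s$, and looks for a dependence over $\FF_2$. By Lemma~\ref{lem:power}, each power $y^e$ with $e\in\Lambda_1$ is a linear combination of these monomials in the bits of $y$. Any such dependence therefore forces $\Delta(Y)=0$. So, with our parameters, Lemma~\ref{lem:null} also bounds the error of Mao's test under the null.

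\paragraph{Why counting roots suffices.}
Abbe, Shpilka, and Wigderson \cite{ASW15} also study random columns of a Reed--Muller matrix by revealing them one at a time, using generalized Hamming weights where we count roots. Their result and that of \cite{BHSS22} allow the number of columns to approach the number of monomials. Lemma~\ref{lem:vandermonde} does not recover this sharp threshold, and the counterexample does not need it. For given $s$, increasing $b$ raises the rank $b^s$ under the null and leaves the bound $\binom m{\leq rs}$ on the clean columns unchanged.

\paragraph{Explicitness.}
Lemma~\ref{lem:points} is the only nonconstructive step. Random points satisfy it with probability at least $1-1/(n-1)$, but we do not know how to certify a choice efficiently. Mao's question of whether some counterexample can be sampled exactly in polynomial time without advice is not settled by our argument.

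\section*{Statement on the use of AI}
This paper, including its proofs, was written by an AI system.

\end{document}
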